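\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bA}{\bm{A}}
\newcommand{\Lb}{\overline{L}}

\begin{document}

\title[Batched SGD with weighted sampling: a short proof]{A Short Proof of Convergence for Batched Stochastic Gradient Descent with Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Needell and Ward on mini-batch stochastic gradient descent (SGD) with weighted sampling for smooth, strongly convex objectives. Each step of the method moves to the vertex of a paraboloid, and the proof bounds the height of that vertex from below. It needs no co-coercivity inequality, no second moment lemma for the stochastic gradient, and no reduction to a reweighted problem. We recover the original step size and iteration count exactly, and obtain a smaller count with a different step size.
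\end{abstract}

\maketitle

\section{Mathematical Formulation}

Let $f_1,\dots,f_n$ be smooth functions on $\R^m$ whose average
\begin{equation}\label{obj}
F(\bx)=\frac1n\sum_{i=1}^n f_i(\bx)
\end{equation}
is strongly convex. We seek the minimizer $\bx_*$ of $F$. The basic example is least squares, where $F(\bx)=\frac12\|\bA\bx-\bb\|^2$ and each $f_i$ comes from one row of $\bA$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

Stochastic gradient descent (SGD) steps along the negative gradient of one random term of \eqref{obj} at a time. \emph{Weighting} draws a term more often when its gradient has a large Lipschitz constant. \emph{Batching} replaces single terms by averages over blocks. The main theorem of Needell and Ward \cite[Theorem 3.1]{NW} combines the two. It bounds the number of iterations in terms of the \emph{average} Lipschitz constant of the batch gradients, and shows that batching never makes this bound worse.

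{\bfseries Contribution.} We prove this theorem from first principles, with its exact constants. The weights are the sum of a part proportional to the Lipschitz constants and a uniform part. We use that sum as it stands: the first part pays for the curvature of the sampled function, and the second pays for its gradient at $\bx_*$. One chain of three inequalities, averaged over the index, then gives the contraction.

One hypothesis needs comment. The conditions printed in \cite{NW} omit convexity of the individual $f_i$, although the result invoked in the proof \cite[Corollary 3.1]{NSW} assumes it. Without some such assumption the statement is false, as we show by example. We assume less than convexity, namely that each sampled function lies above its tangent plane at $\bx_*$. The separate result of \cite{NW} for non-smooth objectives is not treated here.

{\bfseries Organization.} After a comparison with earlier proofs, Section \ref{sec:weights} gives the convergence argument. Section \ref{sec:batch} applies it to batches and to least squares. Section \ref{sec:examples} has two examples, one on the convexity hypothesis and one on sharpness, and Section \ref{sec:conc} concludes.

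{\bfseries Related work.} SGD goes back to Robbins and Monro \cite{RM}. Strohmer and Vershynin \cite{SV} analyzed weighted sampling for linear systems, and Bach and Moulines \cite{BM} gave bounds for SGD in terms of the gradients at the minimizer. Needell and Ward deduce their theorem from the work of Needell, Srebro and Ward \cite{NSW}, who introduced the weights used here. That proof has four stages:
\begin{enumerate}
\item[(a)] a co-coercivity lemma, which bounds $\|\nabla f_i(\bx)-\nabla f_i(\bx_*)\|^2$;
\item[(b)] a bound on the second moment of the stochastic gradient, which splits off $\nabla f_i(\bx_*)$, applies (a), and leads to a recursion for unweighted SGD;
\item[(c)] a calculation with the step size, on which both the rate and the limiting error depend nonlinearly;
\item[(d)] a passage to rescaled functions, with separate estimates of their Lipschitz constants and of their gradients at $\bx_*$.
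\end{enumerate}
The simplest later treatment we know is that of Gower et al.\ \cite[Theorem 3.1 and Section 5.1]{Gower}; see also \cite{Stich} and \cite[Theorem 5.8]{GG}. It simplifies (c), but retains (b), (d) and a one-sided form of (a). It also loses a constant: at the step size and iteration count of \cite{NW}, its bound guarantees in general an error of $3\varepsilon/2$ rather than the target $\varepsilon$. Our proof omits (a), (b) and (d), and reduces (c) to two linear inequalities for the step size.

The technique comes from the analysis of proximal methods. The vertex identity below is the Euclidean three-point identity \cite{CT}, and dividing a proximal term between curvature and noise is a device found in Lan \cite{Lan}. The closest argument is that of Asi and Duchi \cite[Theorem 1]{AD}, who use the same three inequalities, without weights or strong convexity, to show that model-based methods have bounded iterates. Hendrikx \cite[Corollary 3.2]{Hen} also evaluates the sampled function at the new iterate, and obtains a linear rate for mirror descent with a different measure of noise. What we add is the observation that the weights of \cite{NSW} make this argument apply to every index under a condition on the average Lipschitz constant alone, so that it proves the whole theorem directly.

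\section{SGD with weighting}\label{sec:weights}

We work under the following assumptions, in which $\bx$ and $\bz$ range over $\R^m$.

\begin{center}
\emph{Convexity and smoothness conditions}
\end{center}
\begin{enumerate}
\item The $f_i$ are differentiable, with $\|\nabla f_i(\bz)-\nabla f_i(\bx)\|\le L_i\|\bz-\bx\|$.
\item For some $\mu>0$, we have $\langle\nabla F(\bz)-\nabla F(\bx),\bz-\bx\rangle\ge\mu\|\bz-\bx\|^2$.
\item The gradients at the minimizer satisfy $\frac1n\sum_i\|\nabla f_i(\bx_*)\|^2\le\sigma^2$.
\item For every $i$, we have $f_i(\bz)\ge f_i(\bx_*)+\langle\nabla f_i(\bx_*),\bz-\bx_*\rangle$.
\end{enumerate}
The first three are those listed in \cite{NW}. The fourth holds whenever the $f_i$ are convex.

Integrating (1) and (2) along the segment from $\bx$ to $\bz$ puts them in their usual form,
\begin{align}
f_i(\bz)&\le f_i(\bx)+\langle\nabla f_i(\bx),\bz-\bx\rangle+\tfrac{L_i}{2}\|\bz-\bx\|^2,\label{smooth}\\
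F(\bz)&\ge F(\bx)+\langle\nabla F(\bx),\bz-\bx\rangle+\tfrac{\mu}{2}\|\bz-\bx\|^2.\label{strong}
\end{align}
Indeed, for $0\le t\le1$ the quantity $\langle\nabla h(\bx+t(\bz-\bx))-\nabla h(\bx),\bz-\bx\rangle$ is at most $L_it\|\bz-\bx\|^2$ when $h=f_i$, and at least $\mu t\|\bz-\bx\|^2$ when $h=F$. Put $\Lb=\frac1n\sum_iL_i$. Comparing \eqref{strong} with the average of \eqref{smooth} shows that $\mu\le\Lb$.

Weighted SGD starts at a fixed $\bx_0$ and iterates
\begin{equation}\label{sgd}
\bx_{k+1}=\bx_k-\frac{\gamma}{np(i_k)}\nabla f_{i_k}(\bx_k),
\qquad p(i)=\frac1{2n}\Big(1+\frac{L_i}{\Lb}\Big),
\end{equation}
where the indices $i_k$ are independent with distribution $p$. We write $\varepsilon_0=\|\bx_0-\bx_*\|^2$ and fix a target error $0<\varepsilon\le2\varepsilon_0$. A larger target is already met by $\bx_0$.

\begin{proposition}\label{prop}
Suppose that conditions (1)--(4) hold and that $\gamma>0$ satisfies
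\begin{equation}\label{step}
2\gamma\Lb\le1\qquad\text{and}\qquad4\gamma\sigma^2\le\mu\varepsilon.
\end{equation}
Then the iterates \eqref{sgd} satisfy $\E\|\bx_k-\bx_*\|^2\le\varepsilon$ for every $k\ge\log(2\varepsilon_0/\varepsilon)/(\gamma\mu)$.
\end{proposition}

\begin{proof}
Let $\bx$ be the current iterate, let $\by_i$ be the next one if index $i$ is drawn, and put $\bv_i=\nabla f_i(\bx_*)$. By \eqref{sgd}, the point $\by_i$ minimizes the paraboloid
\[
Q_i(\bz)=f_i(\bx)+\langle\nabla f_i(\bx),\bz-\bx\rangle+c_i\|\bz-\bx\|^2,
\qquad c_i=\frac{np(i)}{2\gamma}\ge\frac{L_i}{2}+\frac1{4\gamma},
\]
where the bound on $c_i$ follows from $2\gamma\Lb\le1$. Expanding $Q_i$ about its vertex, we get
\begin{align*}
Q_i(\bx_*)-c_i\|\by_i-\bx_*\|^2=Q_i(\by_i)
&\ge f_i(\by_i)+\tfrac1{4\gamma}\|\by_i-\bx\|^2\\
&\ge f_i(\bx_*)+\langle\bv_i,\by_i-\bx_*\rangle+\tfrac1{4\gamma}\|\by_i-\bx\|^2\\
&\ge f_i(\bx_*)+\langle\bv_i,\bx-\bx_*\rangle-\gamma\|\bv_i\|^2.
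\end{align*}
The three inequalities are \eqref{smooth}, condition (4), and $\|\by_i-\bx+2\gamma\bv_i\|^2\ge0$.

Now average \emph{uniformly} over $i$. Since $\sum_i\bv_i=n\nabla F(\bx_*)=0$, the last line averages to at least $F(\bx_*)-\gamma\sigma^2$. The $c_i$ average to $\frac1{2\gamma}$, so by \eqref{strong} the $Q_i(\bx_*)$ average to at most $F(\bx_*)+\frac{1-\gamma\mu}{2\gamma}\|\bx-\bx_*\|^2$. Cancelling $F(\bx_*)$ and multiplying by $2\gamma$ leaves
\begin{equation}\label{onestep}
\sum_{i=1}^np(i)\|\by_i-\bx_*\|^2\le(1-\gamma\mu)\|\bx-\bx_*\|^2+2\gamma^2\sigma^2.
\end{equation}
The left side is the expected squared error after the step, and $2\gamma^2\sigma^2\le\gamma\mu\varepsilon/2$ by \eqref{step}. Hence $r_k=\E\|\bx_k-\bx_*\|^2-\varepsilon/2$ satisfies $r_{k+1}\le(1-\gamma\mu)r_k$. As $\gamma\mu\le\gamma\Lb<1$, it follows that $r_k\le e^{-\gamma\mu k}\varepsilon_0$, which is at most $\varepsilon/2$ for the stated $k$.
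\end{proof}

\begin{remark}
With the largest step size allowed by \eqref{step}, the number of iterations is
\[
\left\lceil\log(2\varepsilon_0/\varepsilon)\,\max\Big\{\frac{2\Lb}{\mu},\frac{4\sigma^2}{\mu^2\varepsilon}\Big\}\right\rceil.
\]
Before rounding, this is smaller than the count in \cite[Corollary 3.1]{NSW}, and is half of that in \cite[Section 5.1]{Gower}, for the same weights.
\end{remark}

\begin{remark}
The proof also suggests how to choose the weights. Let $p$ be any distribution with $np(i)\ge\gamma L_i+\theta$ for all $i$, where $\theta>0$. The chain then holds with $\frac{\theta}{2\gamma}$ in place of $\frac1{4\gamma}$ and $\frac{\gamma}{2\theta}\|\bv_i\|^2$ in place of $\gamma\|\bv_i\|^2$, so the last term of \eqref{onestep} becomes $\gamma^2\sigma^2/\theta$. For $\sigma>0$, take
\[
\gamma=\frac{\mu\varepsilon}{\varepsilon\mu\Lb+2\sigma^2},\qquad\theta=1-\gamma\Lb,\qquad np(i)=\gamma L_i+\theta,
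\]
which is one of the mixtures considered in \cite[Section 3.6]{NSW}. Then $\gamma^2\sigma^2/\theta=\gamma\mu\varepsilon/2$, and so $\big\lceil\log(2\varepsilon_0/\varepsilon)\big(\Lb/\mu+2\sigma^2/(\mu^2\varepsilon)\big)\big\rceil$ iterations suffice.
\end{remark}

\section{Mini-batch SGD with weighting}\label{sec:batch}

As in \cite{NW}, partition $\{1,\dots,n\}$ into $d=n/b$ batches $\tau_1,\dots,\tau_d$ of size $b$, and put
\[
g_{\tau_i}=\frac1b\sum_{j\in\tau_i}f_j,\qquad\text{so that}\qquad F=\frac1d\sum_{i=1}^dg_{\tau_i}.
\]
Let $L_{\tau_i}$ be a Lipschitz constant for $\nabla g_{\tau_i}$, let $\Lb_\tau=\frac1d\sum_iL_{\tau_i}$, and let $\sigma_\tau^2$ be an upper bound for $\frac1d\sum_i\|\nabla g_{\tau_i}(\bx_*)\|^2$. The batched method is
\begin{equation}\label{bsgd}
\bx_{k+1}=\bx_k-\frac{\gamma}{d\,p(\tau_{i_k})}\nabla g_{\tau_{i_k}}(\bx_k),
\qquad p(\tau_i)=\frac1{2d}\Big(1+\frac{L_{\tau_i}}{\Lb_\tau}\Big),
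\end{equation}
with the batches drawn independently from $p$. We can now prove \cite[Theorem 3.1]{NW}.

\begin{theorem}\label{thm}
Suppose that conditions (1)--(3) hold, and that each $g_{\tau_i}$ lies above its tangent plane at $\bx_*$, as it does when the $f_j$ are convex. Set
\[
\gamma=\frac{\mu\varepsilon}{4(\varepsilon\mu\Lb_\tau+\sigma_\tau^2)},
\qquad
k=\left\lceil4\log(2\varepsilon_0/\varepsilon)\Big(\frac{\Lb_\tau}{\mu}+\frac{\sigma_\tau^2}{\mu^2\varepsilon}\Big)\right\rceil.
\]
Then the $k$th iterate of \eqref{bsgd} satisfies $\E\|\bx_k-\bx_*\|^2\le\varepsilon$. Moreover, with the smallest admissible values of $L_{\tau_i}$ and $\sigma_\tau^2$,
\begin{equation}\label{compare}
k\le\left\lceil4\log(2\varepsilon_0/\varepsilon)\Big(\frac{\Lb}{\mu}+\frac{\sigma^2}{\mu^2\varepsilon}\Big)\right\rceil.
\end{equation}
\end{theorem}

\begin{proof}
Dropping either term in the denominator of $\gamma$ shows that $4\gamma\Lb_\tau\le1$ and $4\gamma\sigma_\tau^2\le\mu\varepsilon$. Also $k=\lceil\log(2\varepsilon_0/\varepsilon)/(\gamma\mu)\rceil$. The error bound is therefore Proposition \ref{prop} for the $d$ functions $g_{\tau_i}$.

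For \eqref{compare}, the triangle inequality and the convexity of $\|\cdot\|^2$ give
\[
L_{\tau_i}\le\frac1b\sum_{j\in\tau_i}L_j,
\qquad
\|\nabla g_{\tau_i}(\bx_*)\|^2\le\frac1b\sum_{j\in\tau_i}\|\nabla f_j(\bx_*)\|^2.
\]
Averaging over $i$ yields $\Lb_\tau\le\Lb$ and $\sigma_\tau^2\le\sigma^2$.
\end{proof}

\subsection{Least Squares Objective}

Let $F(\bx)=\frac12\|\bA\bx-\bb\|^2$, where $\bA$ has full column rank and smallest singular value $s$. Write $\bA_{\tau_i}$ and $\bb_{\tau_i}$ for the rows of $\bA$ and the entries of $\bb$ indexed by $\tau_i$, and put
\[
S=\sum_{i=1}^d\|\bA_{\tau_i}\|^2,\qquad
R=d\sum_{i=1}^d\|\bA_{\tau_i}\|^2\,\|\bA_{\tau_i}\bx_*-\bb_{\tau_i}\|^2.
\]
The batch functions $g_{\tau_i}(\bx)=\frac d2\|\bA_{\tau_i}\bx-\bb_{\tau_i}\|^2$ are convex, with gradients $d\bA_{\tau_i}^*(\bA_{\tau_i}\bx-\bb_{\tau_i})$. Theorem \ref{thm} thus applies with $\mu=s^2$, $L_{\tau_i}=d\|\bA_{\tau_i}\|^2$, $\Lb_\tau=S$ and $\sigma_\tau^2=R$. This recovers \cite[Corollary 3.2]{NW}.

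\begin{corollary}
For the least squares objective, run \eqref{bsgd} with
\[
p(\tau_i)=\frac1{2d}+\frac{\|\bA_{\tau_i}\|^2}{2S},\qquad
\gamma=\frac{\varepsilon}{4(\varepsilon S+s^{-2}R)}.
\]
Then $\E\|\bx_k-\bx_*\|^2\le\varepsilon$ for $k=\big\lceil4\log(2\varepsilon_0/\varepsilon)\,(s^{-2}S+s^{-4}R/\varepsilon)\big\rceil$.
\end{corollary}

\section{Examples}\label{sec:examples}

Both examples have $m=b=1$ and $F(x)=x^2/2$, so that $\mu=1$ and $x_*=0$. Neither is needed for the proof above.

\begin{description}
\item[\textbf{Conditions (1)--(3) do not suffice}] Take $n=2$, $f_1(x)=\frac{11}{2}x^2$ and $f_2(x)=-\frac92x^2$. Then (1)--(3) hold with $L_1=11$, $L_2=9$ and $\sigma=0$. The step size of Theorem \ref{thm} is $\frac1{40}$, and the weights are $\frac{21}{40}$ and $\frac{19}{40}$. A step multiplies the iterate by $\frac{31}{42}$ or $\frac{47}{38}$, respectively. It therefore multiplies $\E x_k^2$ by
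\[
\frac{21}{40}\Big(\frac{31}{42}\Big)^2+\frac{19}{40}\Big(\frac{47}{38}\Big)^2=\frac{8081}{7980}>1.
\]
From $x_0=1$, no target $\varepsilon<1$ is ever met.

\item[\textbf{The one-step estimate is sharp}] Take $n\ge3$ odd, $f_i(x)=(-1)^ix$ for $i<n$, and $f_n(x)=\frac n2x^2$. Then $L_i=0$ for $i<n$, $L_n=n$, $\Lb=1$ and $\sigma^2=(n-1)/n$. At the step size $\gamma=1/(2\Lb)$ we have $y_i=x-(-1)^i$ for $i<n$ and $y_n=x/(n+1)$. Thus
\[
\sum_{i=1}^np(i)\,y_i^2=\frac{n}{2(n+1)}\,x^2+\frac{\sigma^2}{2},
\]
while the right side of \eqref{onestep} is $\frac12x^2+\frac12\sigma^2$. At this step size, neither coefficient in \eqref{onestep} can be lowered uniformly in $n$.
\end{description}

\section{Conclusion}\label{sec:conc}

The convergence theorem for batched, weighted SGD follows from a single lower bound on the minimum of the paraboloid that defines a step. The weights enter only through the inequality $np(i)\ge\gamma L_i+\frac12$. A probability distribution with this property exists exactly when $2\gamma\Lb\le1$. This explains both the form of the weights and why the average Lipschitz constant governs the rate.

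\begin{thebibliography}{99}

\bibitem{NW}
D.~Needell and R.~Ward,
``Batched stochastic gradient descent with weighted sampling,''
arXiv:1608.07641, 2016.

\bibitem{NSW}
D.~Needell, N.~Srebro, and R.~Ward,
``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,''
{\em Math. Program.}, vol.~155, pp.~549--573, 2016. Numbering as in arXiv:1310.5715.

\bibitem{RM}
H.~Robbins and S.~Monro,
``A stochastic approximation method,''
{\em Ann. Math. Statist.}, vol.~22, pp.~400--407, 1951.

\bibitem{SV}
T.~Strohmer and R.~Vershynin,
``A randomized Kaczmarz algorithm with exponential convergence,''
{\em J. Fourier Anal. Appl.}, vol.~15, pp.~262--278, 2009.

\bibitem{BM}
F.~Bach and E.~Moulines,
``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,''
in {\em Advances in Neural Information Processing Systems 24}, 2011, pp.~451--459.

\bibitem{Gower}
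R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik,
``SGD: General analysis and improved rates,''
in {\em Proceedings of the 36th International Conference on Machine Learning}, 2019, pp.~5200--5209. arXiv:1901.09401.

\bibitem{Stich}
S.~U. Stich,
``Unified optimal analysis of the (stochastic) gradient method,''
arXiv:1907.04232, 2019.

\bibitem{GG}
G.~Garrigos and R.~M. Gower,
``Handbook of convergence theorems for (stochastic) gradient methods,''
arXiv:2301.11235, 2023.

\bibitem{CT}
G.~Chen and M.~Teboulle,
``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,''
{\em SIAM J. Optim.}, vol.~3, pp.~538--543, 1993.

\bibitem{Lan}
G.~Lan,
``An optimal method for stochastic composite optimization,''
{\em Math. Program.}, vol.~133, pp.~365--397, 2012.

\bibitem{AD}
H.~Asi and J.~C. Duchi,
``Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity,''
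{\em SIAM J. Optim.}, vol.~29, pp.~2257--2290, 2019. Numbering as in arXiv:1810.05633.

\bibitem{Hen}
H.~Hendrikx,
``Investigating variance definitions for mirror descent with relative smoothness,''
arXiv:2404.12213, 2024.

\end{thebibliography}

\end{document}
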